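# The Worst-Case Storage Advantage of Coding over Jointly Optimal Routing and Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much larger the caches of an $n$-node network must be before jointly optimal routing and caching of whole items comes within a fixed factor $\alpha>1$ of the best strategy that codes across items. We assume that requests are served one at a time, that designated servers supply only the item requested, and that ratios between positive distances are polynomial in $n$. If link costs may be asymmetric, the worst-case factor is $n^{1/2+o(1)}$ for every $\alpha$. If they are symmetric and cost is delay, it is $n^{1/(k+1)+o(1)}$ for $2k-1<\alpha<2k+1$ and every integer $k\ge1$. If they are symmetric and cost is total traffic, it is $n^{\Theta(1/\alpha)}$. The upper bounds hold against nonlinear codes, for all demands and cache capacities. In the lower bound for traffic, the code serves every request with one item-sized message from a neighbor.

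## 1 Introduction

A caching network spends memory in order to shorten the distance that content travels. Ioannidis and Yeh [8] formalized the joint choice of what each node stores and where each request goes, over an arbitrary topology with possibly asymmetric link costs. They showed that making these two choices separately can be arbitrarily costly. They also showed that randomization does not improve on the best deterministic strategy. The joint optimum thus serves as the benchmark for this class of networks.

That benchmark still assumes that a cache holds *copies* of items. A cache could instead hold a function of many items, which a source combines with what it fetches from other nodes. The large gains of coded caching [11] come from simultaneous requests that share a transmission, and no such sharing occurs when requests are served one at a time. In the latter setting, the examples reported in the storage literature give small constant savings [1, 14].

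This leaves two questions. First, *can coding across items save a large amount of memory when each request is served on its own?* Second, *how much extra memory is always enough for routing and caching to compete with every code?* Together, the answers measure how far the optimum of [8] can be from the information-theoretic one.

Our contributions are as follows. Throughout, designated servers supply only the item requested.

- We show that coding can save a polynomial factor of memory. In some asymmetric networks, replication with caches $n^{1/2-o(1)}$ times larger is still worse than a code by any prescribed constant factor.
- We show that a polynomial saving survives under symmetric weights, where a replica may be fetched from several hops away. This holds even if the code must serve each request with a single item-sized message from a neighbor.
- We prove a converse. On any symmetric network, caches about $n^{1/(k+1)}$ times larger let routing and caching come within a factor $(1+\varepsilon)(2k-1)$ of any code, on every request. The case $k=1$ needs no symmetry. The bound hides factors polynomial in $1/\varepsilon$ and logarithmic in $n$ and in the aspect ratio.
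- For polynomial aspect ratio, these bounds determine the exact exponent for asymmetric networks, and for delay in symmetric networks unless $\alpha$ is an odd integer. For traffic in symmetric networks they determine it up to an absolute constant factor.

Section 2 discusses related work and Section 3 defines the model. Section 4 states the results and explains the main ideas, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

Our uncoded model is that of [8], which extends the fixed-routing model of [7]. Xie et al. [17] study the complexity and approximability of the joint problem. With symmetric weights and unrestricted routes it is the data placement problem, which has constant-factor approximations [3]. Shanmugam et al. [15] also allow each file to be coded by itself. None of these works compares against codes that mix different items.

Maddah-Ali and Niesen [11] introduced coded caching over a shared link, and Naderializadeh et al. [13] extended it to general delivery networks. In undirected network coding, Braverman and He [5] gave the first superconstant advantage over Steiner tree packing. The multiple-unicast conjecture has since been refuted [19], and the worst-case advantage is logarithmic in the number of sessions [20]. These results concern the communication needed by concurrent demands, whereas ours concern the memory needed by individual requests.

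The closest model is that of Acharya et al. [1], who allow coding across files in geo-distributed storage. They measure a request by the distance to the farthest node it uses, which is our delay measure. For uniform demand, they characterize when an uncoded placement meets a natural latency lower bound. They also give a four-node example in which coding lowers average latency from $10/12$ to $9/12$. Pathegama and Cadambe [14] add hardness results and optimal placements on trees. To our knowledge, the worst-case storage advantage had not been determined in this model or in that of [8].

We borrow several ideas. Reed–Muller codes are the classical locally decodable codes [9, 18], and *some* polynomial saving in one-hop networks can be read off their parameters. Building a network from a random sample of decoding sets is due to Braverman and He [5]. Splitting a product so that one of two parties owns at least half of the factors in each term is familiar from private information retrieval [4] and from the Croot–Lev–Pach lemma [6]. Our converse uses region growing [2] and filtering [10]. The resulting tradeoff resembles that of Thorup–Zwick distance oracles [16], although our lower bound needs no girth conjecture.

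## 3 Model

### 3.1 Network Model and Content Requests

The network is a strongly connected directed graph $G(V,E)$ with $n\ge2$ nodes, in which every edge has a reverse edge. Carrying one item over $(u,v)$ costs $w_{uv}\ge0$. The weights are *symmetric* if $w_{uv}=w_{vu}$ for all edges. Let $d(v,s)$ be the least cost of a path from $v$ to $s$, and let
$$B(s,t)=\{v: d(v,s)\le t\}.$$
The *aspect ratio* $\Delta$ is the largest distance divided by the smallest positive one, and is $1$ if all distances vanish.

Items in the catalog $\mathcal C$ have equal size. Node $v$ has a cache of capacity $c_v\in\{0,1,2,\dots\}$, and we write $c(S)=\sum_{v\in S}c_v$. Item $i$ is also held, outside the caches, by a nonempty set $\mathcal S_i$ of designated servers. A request $(i,s)\in\mathcal R$ asks for item $i$ at source $s$ and has rate $\lambda_{(i,s)}>0$. The rates sum to one, and the cost of a strategy is the rate-weighted average of the costs of the requests.

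### 3.2 Uncoded Strategies

An *uncoded strategy* places whole items in caches and routes each request to a nearest replica. Request $(i,s)$ costs $\min d(v,s)$, where the minimum is over all caches and designated servers $v$ that hold $i$.

We denote by $C^{\mathrm U}(\beta)$ the least cost of an uncoded strategy when the capacities are $\lfloor\beta c_v\rfloor$. Thus $C^{\mathrm U}(1)$ is the optimum of the problem MinCost of [8], posed on the shortest-path closure of $G$ with all paths admitted. Restricting the paths can only increase this cost, so our lower bounds apply to all the source routing and hop-by-hop variants of [8].

### 3.3 Coded Strategies

The items $W_i$, $i\in\mathcal C$, are independent and uniform over a common finite alphabet. We measure information in units of one item, so $H(W_i)=1$. In a *coded strategy*, node $v$ stores an arbitrary function $Z_v$ of all the items, of size at most $c_v$. We write $Z_S=(Z_v)_{v\in S}$.

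Request $(i,s)$ is served by a finite sequence of messages sent over edges. The schedule and the message alphabets depend only on $(i,s)$. Each message is a function of the sender's cache, of the messages it has received so far, and of $W_i$ if the sender is in $\mathcal S_i$. At the end, $s$ must recover $W_i$. As in [8], forwarding the request itself is free.

Edge weights may stand for money or for latency, and we consider one cost measure for each reading.

**Traffic.** The cost of a request is the sum, over its messages, of the size of the message times the weight of its edge.

**Delay.** The cost of a request is the largest $d(v,s)$ over nodes $v$ that send a message, or zero if no node does.

For an uncoded strategy, both measures equal the cost in Section 3.2. Once a measure is fixed, $C^*$ denotes the infimum of the cost over coded strategies with the original capacities.

**Remark.** A designated server does not contribute items other than the one requested. This is no restriction if every server holds the whole catalog. In general it prevents a code from treating server memory as free cache space. Without it, $n-1$ sources, each permanently holding all items but one, could share a single cached sum.

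### 3.4 The Storage Factor

For $\alpha\ge1$, the *storage factor* of a network is
$$\beta_\alpha=\inf\{\beta: C^{\mathrm U}(\beta)\le\alpha\,C^*\}.$$
It is the factor by which caches must grow for optimal routing and caching to come within a factor $\alpha$ of the best code.

## 4 Main Results

### 4.1 Uncoded Caching Is Polynomially Suboptimal

Our first result covers delay under symmetric weights, and both measures under asymmetric weights.

**Theorem 1.** *Fix an integer $k\ge1$ and $\delta\in(0,1)$. For all sufficiently large $n$, there are networks with at most $n$ nodes, capacities in $\{0,1\}$, equal rates, and one designated server, as follows.*

*(a) One network has symmetric weights in $\{1,2k\}$ and a coded strategy that serves every request with delay $1$, while*
$$C^{\mathrm U}\big(n^{1/(k+1)-\delta}\big)\ge(1-\delta)(2k+1).$$

*(b) For each $\omega>1$, another has asymmetric weights in $\{1,\omega\}$, aspect ratio at most $4\omega$, and a coded strategy that serves every request with delay $1$ and traffic at most $n^\delta$, while*
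$$C^{\mathrm U}\big(n^{1/2-\delta}\big)\ge(1-\delta)\,\omega.$$

The proof is in Appendix A. Each cache stores one value of a low-degree polynomial. Each source is attached to the caches on a line through the point that represents its item. We sample these lines at the highest density for which no cache is close to many sources of the same item. Every replica is then useful to only a few requests, while every coded symbol is useful to polynomially many.

In Theorem 1(a) a source downloads from many neighbors, so the code saves delay but not traffic. The next theorem removes this drawback, at the price of a smaller exponent.

**Theorem 2.** *For every $\alpha\ge1$ and $n\ge2^{1200\alpha}$, there is a symmetric network with at most $n$ nodes, equal rates, and one designated server, in which all other nodes have equal caches and the following hold. A linear code serves every request with one item-sized message over one edge of weight $1$, and*
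$$C^{\mathrm U}\Big(\tfrac18\,n^{1/(600\alpha)}\Big)>\alpha .$$

The proof is in Appendix B. We first build a code on a hypercube of dimension $O(\alpha)$. Every edge decodes an item, each node stores only one sixteenth as many items as it has edges, and edges that decode the same item are far apart. We then take tensor powers. The saving grows exponentially with the power, while the separation is preserved and decoding still uses only two nodes.

Both theorems remain true if the uncoded side may split items into chunks, or code each item by itself as in [15]; see the remark in Appendix A.1. The savings therefore come from mixing different items.

### 4.2 Emulating a Code with Larger Caches

The converse holds for each request separately, so the placement it gives does not depend on the rates.

**Theorem 3.** *Let $k\ge1$ be an integer and $\varepsilon\in(0,1]$. Suppose that the weights are symmetric or that $k=1$. Fix either cost measure and any coded strategy. There is an uncoded strategy with capacities at most $\beta c_v$, where*
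$$\beta=O\big(\varepsilon^{-2}\,n^{1/(k+1)}\log^2 n\,\log(2\Delta)\big),$$
*under which every request costs at most $(1+\varepsilon)(2k-1)$ times its coded cost. The implied constant is absolute.*

**Proof Overview.** A cut argument shows that a request of coded cost $t$ must find a server, or an $\varepsilon$ fraction of the information about its item, within distance about $t$. We then seek a fractional placement that has a full copy within distance $(2k-1)t$.

The dual of this linear program assigns weights to requests and prices to caches. A chain rule for mutual information reduces the problem to caches of nearly equal price. If the dual value were too large, the weight of the requests near a suitable cache would grow by a factor larger than $n^{1/(k+1)}$ with every two hops. An averaging argument picks a starting cache that contributes one more such factor. After $k$ steps the weight would exceed the total, which is impossible. The details are in Appendix C.

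The average-cost guarantee can be attained without knowing any code.

**Corollary 1.** *Under the hypotheses of Theorem 3, a randomized algorithm finds, in expected polynomial time, an uncoded strategy of cost at most $(1+\varepsilon)(2k-1)C^*$. It uses caches larger than those of Theorem 3 by a factor $O(\varepsilon^{-1}\log n)$.*

### 4.3 The Worst-Case Storage Factor

**Theorem 4.** *Fix $\alpha>1$ and $a\ge1$. As $n\to\infty$, the supremum of $\beta_\alpha$ over networks with at most $n$ nodes and aspect ratio at most $n^a$ is as follows.*

| Weights | Cost measure | Supremum of $\beta_\alpha$ |
|---|---|---|
| arbitrary | traffic or delay | $n^{1/2+o(1)}$ |
| symmetric | delay, with $2k-1<\alpha<2k+1$ | $n^{1/(k+1)+o(1)}$ |
| symmetric | traffic | between $\frac18n^{1/(600\alpha)}$ and $n^{2/(\alpha+1)+o(1)}$ |

*Proof.* The upper bounds follow from Theorem 3 with a small fixed $\varepsilon$. In the first row we take $k=1$. In the other two we take the largest $k$ with $2k-1<\alpha$, which satisfies $k+1\ge(\alpha+1)/2$.

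The lower bounds follow, in order, from Theorem 1(b) with $\omega=3\alpha n^\delta$, from Theorem 1(a), and from Theorem 2. In the first two cases $\delta$ is arbitrarily small. Each of these networks has aspect ratio at most $n$ when $n$ is large. ∎

Under asymmetric weights, then, tolerating a larger constant loss in cost does not lower the exponent. Under symmetric weights it does, but no constant loss brings the exponent to zero.

## 5 Conclusions

We have shown that jointly optimal routing and caching can need polynomially more memory than coding, even when requests never share a transmission. For polynomial aspect ratio we determined the worst-case exponent exactly in two settings, and up to a constant factor in the third.

The constant in that third setting, traffic under symmetric weights, remains open. So does the exponent for delay when $\alpha$ is an odd integer. Our lower bounds use specially constructed topologies and demands that vary from source to source, and we make no claim about the savings on deployed networks.

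## Appendix A: Proof of Theorem 1

### A.1 A Counting Bound

**Lemma 1.** *Let all rates be equal and let $t>0$. Suppose that no request $(i,s)$ has a designated server for $i$ at distance less than $t$. Suppose also that, for each item $i$ and each node $v$ with $c_v>0$, at most $\mu$ requests $(i,s)$ satisfy $d(v,s)<t$. Then*
$$C^{\mathrm U}(\beta)\ge t\Big(1-\frac{\mu\,\beta\,c(V)}{|\mathcal R|}\Big).$$

*Proof.* There are at most $\beta c(V)$ cached copies. Each serves at most $\mu$ requests at cost below $t$, and every other request costs at least $t$. ∎

**Remark.** Suppose that items may be chunked or coded individually, with $x_{vi}$ units of cache $v$ devoted to item $i$. The cut argument of Lemma 3 below shows that, under either measure, $(i,s)$ costs at least $t\,(1-\sum_{v:d(v,s)<t}x_{vi})$. Averaging over requests gives the same bound as Lemma 1.

### A.2 The Code

Fix an integer $h\ge\max\{3k,1/\delta\}$, to be chosen below, and let $p$ be a large prime. Implied constants in this appendix depend on $h$, $k$, and $\delta$. Put $N=p^h$ and $q=p-1$.

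The polynomials on $\mathbb F_p^h$ of total degree at most $p-2$ form a space of dimension
$$K=\binom{p-2+h}{h}=\Theta(p^h).$$
Distinct such polynomials define distinct functions. Hence there is a set $\mathcal C\subseteq\mathbb F_p^h$ of $K$ points at which their values can be prescribed arbitrarily. This set is the catalog.

Given items $W_i\in\mathbb F_p$, let $f$ be the polynomial in this space with $f(i)=W_i$ for all $i\in\mathcal C$. For each $x\in\mathbb F_p^h$ we create a cache of capacity $1$ that stores $f(x)$.

A *candidate* for item $i$ is a line through $i$ with the point $i$ removed. On that line, $f$ restricts to a univariate polynomial of degree at most $p-2$. The $q$ caches of a candidate therefore determine $W_i$. Each item has $(N-1)/q$ candidates, and they are pairwise disjoint. Candidates for different items are treated as distinct.

### A.3 The Network

Set
$$D=\frac{K^{1/k}}{2q}=\Theta(p^{h/k-1}),\qquad \theta=\frac DK\le1.$$
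Keep each candidate independently with probability $\theta$. For each candidate kept, create a source with no cache, join it to the $q$ caches of the candidate, and let it request the candidate's item. With probability tending to one as $p\to\infty$, the resulting bipartite graph has the following properties.

1. Every cache is adjacent to at most $2D$ sources.
2. The number $M$ of sources is within a factor $2$ of $D(N-1)/q=\Theta(p^{h+h/k-2})$.
3. Every cache is within $2k-1$ hops of at most $2h$ sources of any one item.

Properties 1 and 2 follow from Chernoff bounds, since a cache lies in at most $K$ candidates and $D=\Omega(p^2)$.

For Property 3, fix a cache $x$ and an item $i$. Run a breadth-first search from $x$ that scans the caches at distances $0,2,\dots,2k-2$. Scanning a cache reveals which of the previously unexamined candidates containing it were kept. Stop the search early if it has scanned $\lfloor Y\rfloor$ caches, where $Y=2K^{(k-1)/k}$. When Property 1 holds, the search misses nothing, because the number of caches to scan is at most
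$$\sum_{j=0}^{k-1}(2Dq)^j\le2(2Dq)^{k-1}=Y.$$

Each scan examines at most one new candidate for $i$. The number of sources for $i$ that the search finds is therefore stochastically dominated by a binomial variable with parameters $\lfloor Y\rfloor$ and $\theta$. Since $\theta Y=1/q$, this number is at least $2h+1$ with probability at most $q^{-(2h+1)}$. There are at most $p^{2h}$ pairs $(x,i)$, so a union bound proves Property 3.

Fix a graph with all three properties. Add a node $o$ with no cache, adjacent to every cache, as the designated server of all items. The network has $\Theta(p^{h+h/k-2})$ nodes. By Bertrand's postulate, for every large $n$ we can choose $p$ so that this number is at most $n$ and is $\Omega(n)$. Then
$$\frac MN=\Theta(p^{h/k-2})=\Theta\Big(n^{\frac{h-2k}{h(k+1)-2k}}\Big).$$
The exponent tends to $1/(k+1)$ as $h$ grows, and we choose $h$ so that it exceeds $1/(k+1)-\delta$. For large $n$, the value $\beta=n^{1/(k+1)-\delta}$ then satisfies
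$$2h\beta N/M\le\delta.\tag{1}$$

**Part (a).** Give weight $1$ to edges between caches and sources, and weight $2k$ to edges at $o$. Each source decodes from its neighbors, with delay $1$.

The server is at distance $2k+1$ from every source. A path from a cache to a source of length below $2k+1$ avoids $o$. It has odd length, so it has at most $2k-1$ hops. Lemma 1 with $t=2k+1$ and $\mu=2h$, together with (1), gives the claim.

**Part (b).** Use the graph for $k=1$. Give weight $1$ to edges directed from a cache to a source, and weight $\omega$ to all other edges. Decoding has delay $1$ and traffic $q\le n^{1/h}\le n^\delta$.

Every node reaches $o$ at cost at most $2\omega$ and is reached from $o$ at cost at most $\omega+1$. Hence $\Delta\le4\omega$. The only caches at distance less than $\omega$ from a source are its neighbors, and the server is farther than $\omega$. Lemma 1 with $t=\omega$ and $\mu=2h$, together with (1), gives the claim. ∎

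## Appendix B: Proof of Theorem 2

Put $\ell=\lfloor4\alpha\rfloor$, $r=9\ell$, and $h=16r$, so that $h\le600\alpha$. Let $F$ be a finite field of characteristic $2$ with at least $h$ elements. Items take values in $F$. For $x\in\{0,1\}^h$ and $b\in[h]$, let $x\oplus b$ denote $x$ with bit $b$ flipped. We call $x$ even or odd according to its Hamming weight.

### B.1 A Code on the Hypercube

**Lemma 2.** *There are a catalog $\mathcal C_0$, labels $i(x,b)\in\mathcal C_0$, and subspaces $U_x$ of the space $L$ of $F$-linear forms in $(W_i)_{i\in\mathcal C_0}$, with $\dim U_x\le r$, such that:*

*(a) $i(x,b)=i(x\oplus b,b)$, and the label $i(x,b)$ determines $b$;*

*(b) if $x\ne x'$ are even and $i(x,b)=i(x',b)$, then $x$ and $x'$ differ in at least $\ell+1$ bits;*

*(c) there are forms $u_{x,b}\in U_x$ with $u_{x,b}+u_{x\oplus b,b}=W_{i(x,b)}$.*

*Proof.* Choose the columns $A_1,\dots,A_h\in\mathbb F_2^r$ of a matrix $A$ one at a time, so that none is a sum of at most $\ell$ earlier columns. This is possible because
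$$\sum_{j=0}^{\ell}\binom hj\le(eh/\ell)^\ell=(144e)^\ell<512^\ell=2^r.$$
Every nonzero vector in the kernel of $A$ then has weight at least $\ell+2$.

Define $i(x,b)$ to be the pair consisting of $b$ and the class of $Ax$ in $\mathbb F_2^r/\{0,A_b\}$. Let $\mathcal C_0$ be the set of these labels. Property (a) is immediate.

For (b), either $x+x'$ or $(x+x')\oplus b$ lies in the kernel of $A$. The first is nonzero by assumption, and the second is nonzero because it is odd. In either case $x+x'$ has weight at least $\ell+1$.

For (c), write $x^T=\prod_{j\in T}x_j$. The class of $Ax$ in $\mathbb F_2^r/\{0,A_b\}$ is specified by $r-1$ linear forms in $x$, none of which involves $x_b$. The indicator of a given class is thus a product of $r-1$ affine forms over $\mathbb F_2\subseteq F$. Summing over the classes and expanding, we obtain
$$W_{i(x,b)}=\sum_{T\subseteq[h]\setminus\{b\},\ |T|\le r-1}g_{b,T}\,x^T,\qquad g_{b,T}\in L.\tag{2}$$

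Fix distinct $\gamma_1,\dots,\gamma_h\in F$. For each $T\subseteq[h]$ with $1\le|T|\le r$, interpolation gives a polynomial $P_T(z)$ of degree less than $|T|$, with coefficients in $L$, such that
$$P_T(\gamma_b)=g_{b,T\setminus\{b\}}\quad\text{for all }b\in T.$$
Let $P_x(z)=\sum_T x^TP_T(z)$. This polynomial has degree less than $r$. Let $U_x$ be the span of its $r$ coefficients, and set $u_{x,b}=P_x(\gamma_b)$.

In characteristic $2$, the sum $x^T+(x\oplus b)^T$ equals $x^{T\setminus\{b\}}$ if $b\in T$, and zero otherwise. Therefore
$$u_{x,b}+u_{x\oplus b,b}=\sum_{T\ni b}x^{T\setminus\{b\}}\,g_{b,T\setminus\{b\}},$$
which is $W_{i(x,b)}$ by (2). ∎

### B.2 Tensor Powers

**The network.** Let $m=\lfloor(\log_2n)/h\rfloor$, so that $m\ge2$. The nodes are the tuples $\mathbf x=(x_1,\dots,x_m)$ of hypercube vertices whose entries are all even or all odd. There are $n'=2\cdot2^{(h-1)m}$ of them, and $n'+1\le n$.

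For each $\mathbf b\in[h]^m$, join $\mathbf x$ by an edge of weight $1$ to
$$\mathbf x\oplus\mathbf b=(x_1\oplus b_1,\dots,x_m\oplus b_m).$$
Add a designated server $o$ for all items, with no cache, joined to every node by an edge of weight $\ell$.

The catalog is $\mathcal C_0^m$. For every $\mathbf b$, each even node $\mathbf x$ requests the item $(i(x_1,b_1),\dots,i(x_m,b_m))$. By Lemma 2(a) these $h^m$ items are distinct, so $|\mathcal R|=n'h^m/2$.

**The caches.** Identify linear forms in the new items with elements of $L^{\otimes m}$, so that the item $(i_1,\dots,i_m)$ is $W_{i_1}\otimes\cdots\otimes W_{i_m}$. For a hypercube vertex $x$, let
$$U_x^+=U_x+\operatorname{span}\{W_{i(x,b)}:b\in[h]\}.$$
By Lemma 2(c), $U_x^+$ contains $u_{x\oplus b,b}$ for every $b$.

Let $\mathbf U_{\mathbf x}$ be the span of all tensors $y_1\otimes\cdots\otimes y_m$ such that $y_j\in U^+_{x_j}$ for every $j$, and $y_j\in U_{x_j}$ for at least $m/2$ indices $j$. Node $\mathbf x$ stores the values of a basis of $\mathbf U_{\mathbf x}$, so it can evaluate any form in this space. A basis of $U_x$ extends to one of $U_x^+$ by adding at most $h$ vectors. Hence
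$$\dim\mathbf U_{\mathbf x}\le\sum_{j\ge m/2}\binom mj r^jh^{m-j}\le2^m(rh)^{m/2}=(h/2)^m.$$
We give every node other than $o$ the capacity $(h/2)^m$.

**Decoding.** Consider the request of $\mathbf x$ indexed by $\mathbf b$, and let $\mathbf x'=\mathbf x\oplus\mathbf b$. By Lemma 2(c), the requested item is
$$\bigotimes_{j=1}^m\big(u_{x_j,b_j}+u_{x'_j,b_j}\big).$$
Expand this product into $2^m$ terms. A term that takes at least $m/2$ of its factors from $\mathbf x$ lies in $\mathbf U_{\mathbf x}$. Every other term takes more than $m/2$ of its factors from $\mathbf x'$, and so lies in $\mathbf U_{\mathbf x'}$.

Node $\mathbf x'$ sends the sum of the terms of the second kind, which is one element of $F$. Node $\mathbf x$ adds the terms of the first kind and obtains the item.

**Uncoded cost.** Two distinct sources of the same item use the same $\mathbf b$ and differ in some entry $j$. By Lemma 2(b), their $j$th entries differ in at least $\ell+1$ bits. An edge of weight $1$ changes only one bit of that entry, and a path through $o$ has length at least $2\ell$. The two sources are therefore at distance at least $\ell+1$.

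Lemma 1 thus applies with $t=(\ell+1)/2$ and $\mu=1$. Since $c(V)/|\mathcal R|=2^{1-m}$, it gives
$$C^{\mathrm U}(2^{m-2})\ge\frac{\ell+1}4>\alpha.$$
Finally, $2^{m-2}\ge\frac18n^{1/h}\ge\frac18n^{1/(600\alpha)}$, and $C^{\mathrm U}$ is nonincreasing. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

We assume $\varepsilon\le1/4$ and prove Theorem 3 with $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$ in place of $1+\varepsilon$. Rescaling $\varepsilon$ gives the stated form.

### C.1 Information Radii

Order the catalog arbitrarily, and let $W_{<i}$ denote the items that precede $i$. For $S\subseteq V$, define
$$y_i(S)=I(W_i;Z_S\mid W_{<i}).$$
This quantity is nondecreasing in $S$, and $y_i(\emptyset)=0$. By the chain rule, for all $S,T\subseteq V$,
$$\sum_{i}\big[y_i(S\cup T)-y_i(S)\big]=I\big((W_i)_{i\in\mathcal C};Z_T\mid Z_S\big)\le c(T).\tag{3}$$
In particular, $\sum_iy_i(T)\le c(T)$.

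Let $t_{is}$ be the least $t\ge0$ such that $B(s,t)$ contains a designated server for $i$ or $y_i(B(s,t))\ge\varepsilon$. It equals $d(v,s)$ for some node $v$.

**Lemma 3.** *Under either measure, the coded cost of $(i,s)$ is at least $(1-\varepsilon)t_{is}$.*

*Proof.* If the delay is $t$, then all senders lie in $B(s,t)$. Either this ball contains a server for $i$, or its caches determine $W_i$. In both cases $t_{is}\le t$.

For traffic, fix $t<t_{is}$ and put $B=B(s,t)$. The ball contains no server for $i$, so $W_i$ is a function of $Z_B$ and of the messages that enter $B$. These messages have total size at least
$$H(W_i\mid Z_B)\ge H(W_i\mid Z_B,W_{<i})=1-y_i(B)>1-\varepsilon.$$
A message on edge $(u,v)$ enters $B(s,t)$ exactly when $d(v,s)\le t<d(u,s)$. This interval has length at most $w_{uv}$. Integrating over $t\in[0,t_{is})$ proves the lemma. ∎

### C.2 A Fractional Placement for One Radius

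Fix $\rho\ge0$, and let $B_s$ be the set of nodes in $B(s,\rho)$ with positive capacity. Put $\Lambda=\lceil\log_2n\rceil+1$ and $g=n^{1/(k+1)}$. We say that $v$ is *near* $s$ if $c_v>0$ and $d(v,s)\le(2k-1)\rho$.

**Lemma 4.** *Let $\mathcal Q$ be a set of requests with $y_i(B_s)\ge\varepsilon$ for all $(i,s)\in\mathcal Q$. There are numbers $x_{vi}\ge0$ such that*
$$\sum_{v\text{ near }s}x_{vi}\ge1\quad\text{for all }(i,s)\in\mathcal Q,\qquad\sum_ix_{vi}\le\frac{10\Lambda g}{\varepsilon}\,c_v\quad\text{for all }v.$$

*Proof.* Consider the linear program that minimizes the factor multiplying $c_v$. It is feasible because each $B_s$ is nonempty. Its dual has a weight $a_{is}\ge0$ for each request and a price $\pi_v\ge0$ for each node with $c_v>0$, subject to
$$\sum_v\pi_vc_v\le1,\qquad\sum_{s:\ (i,s)\in\mathcal Q,\ v\text{ near }s}a_{is}\le\pi_v\quad\text{for all }v,i.\tag{4}$$
We must show that $\sum a_{is}\le10\Lambda g/\varepsilon$.

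Discard the requests of weight zero. For a remaining request $(i,s)$, let $\pi^s$ be the least price in $B_s$. Then (4) gives $0<a_{is}\le\pi^s$.

**Light requests.** Let $E_s$ be the set of nodes in $B_s$ with price at least $n\pi^s$. Call $(i,s)$ *light* if $y_i(E_s)\ge\varepsilon/2$. By (3) and (4), the number of light requests at $s$ is at most
$$\frac{2c(E_s)}{\varepsilon}\le\frac{2}{\varepsilon n\pi^s}.$$
Each has weight at most $\pi^s$, and there are at most $n$ sources. The light requests therefore have total weight at most $2/\varepsilon$.

**Price levels.** For $j\in\mathbb Z$, let $V_j$ be the set of nodes with positive capacity and price at least $2^j$. Let $T_j=V_j\setminus V_{j+1}$ and $\eta=\varepsilon/(2\Lambda)$.

Consider a request $(i,s)$ that is not light, and let $j_0=\lfloor\log_2\pi^s\rfloor$. Then $B_s\subseteq V_{j_0}$ and $B_s\cap V_{j_0+\Lambda}\subseteq E_s$. Hence $y_i(B_s\cap V_j)$ falls by more than $\varepsilon/2$ as $j$ goes from $j_0$ to $j_0+\Lambda$. For some $j$, therefore,
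$$y_i(B_s\cap V_j)-y_i(B_s\cap V_{j+1})\ge\eta.\tag{5}$$
Assign the request to one such level $j$, and let $\mathcal Q_j$ be the set of requests assigned to $j$. We will show that
$$\sum_{(i,s)\in\mathcal Q_j}a_{is}\le\frac{2^{j+1}}{\eta}\,g\,c(V_j).\tag{6}$$
This suffices. Indeed,
$$\sum_j2^{j+1}c(V_j)\le4\sum_v\pi_vc_v\le4,$$
so the total weight is at most $2/\varepsilon+4g/\eta\le10\Lambda g/\varepsilon$.

**Two facts about a level.** Fix $j$ with $\mathcal Q_j\ne\emptyset$, and rescale the weights to $b_{is}=\eta\,a_{is}/2^{j+1}$. For $J\subseteq\mathcal Q_j$, let $b(J)$ be its total rescaled weight, and let
$$\Gamma(J)=\bigcup_{(i,s)\in J}(B_s\cap V_j).$$

*Fact 1. If $v\in T_j$ is near the source of every request in $J$, then $b(J)\le c(\Gamma(J))$.*

By (5) and monotonicity, every item requested in $J$ has $y_i(\Gamma(J))\ge\eta$. By (3), there are at most $c(\Gamma(J))/\eta$ such items. By (4), each contributes $a$-weight at most $\pi_v<2^{j+1}$. This proves Fact 1.

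*Fact 2. The requests of $\mathcal Q_j$ at any one source $s$ have total rescaled weight at most $c(B_s\cap T_j)$.*

Apply (3) with $S=B_s\cap V_{j+1}$ and $T=B_s\cap T_j$. Together with (5), it shows that there are at most $c(B_s\cap T_j)/\eta$ such requests. If there is at least one, then $B_s$ contains a node of price below $2^{j+1}$, so each has $b_{is}\le\eta$. This proves Fact 2.

**Region growing.** Choose a nonempty $P\subseteq\mathcal Q_j$ that maximizes the density
$$\sigma=\frac{b(P)}{c(\Gamma(P))}.$$
Since $\Gamma(\mathcal Q_j)\subseteq V_j$, inequality (6) will follow once we show that $\sigma\le g$.

For $S\subseteq\Gamma(P)$, let $N(S)$ be the set of requests $(i,s)\in P$ for which $B_s$ meets $S$. We have $\Gamma(P\setminus N(S))\subseteq\Gamma(P)\setminus S$. By maximality,
$$b(P\setminus N(S))\le\sigma\big(c(\Gamma(P))-c(S)\big),$$
and subtracting this from $b(P)$ gives
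$$b(N(S))\ge\sigma\,c(S).\tag{7}$$

Next we choose a starting node. Let $b_s$ be the rescaled weight of the requests of $P$ at source $s$. By Fact 2 and the Cauchy–Schwarz inequality,
$$\sum_{v\in T_j\cap\Gamma(P)}c_v\,b(N(\{v\}))=\sum_sb_s\,c(B_s\cap T_j)\ge\sum_sb_s^2\ge\frac{b(P)^2}{n}.$$
The capacities $c_v$ on the left sum to at most $c(\Gamma(P))=b(P)/\sigma$. Hence some $v\in T_j\cap\Gamma(P)$ satisfies
$$b(N(\{v\}))\ge\frac{\sigma\,b(P)}n.\tag{8}$$

Define $J_1=N(\{v\})$ and $J_{t+1}=N(\Gamma(J_t))$. Every source $s$ in $J_1$ has $d(v,s)\le\rho$. Every source in $J_{t+1}$ has a ball that meets the ball of a source in $J_t$. Under symmetric weights, induction then gives $d(v,s)\le(2t-1)\rho$ for all sources $s$ in $J_t$.

So for $1\le t\le k$, the node $v$ is near every source in $J_t$. When $k=1$ this statement involves only $J_1$, and it needs no symmetry. By (7) and Fact 1,
$$b(J_{t+1})\ge\sigma\,c(\Gamma(J_t))\ge\sigma\,b(J_t),\qquad t=1,\dots,k.$$
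Combining this with (8) yields
$$b(P)\ge b(J_{k+1})\ge\frac{\sigma^{k+1}\,b(P)}{n}.$$
Thus $\sigma\le n^{1/(k+1)}=g$, as required. ∎

### C.3 Rounding

**Lemma 5.** *Let $x_{vi}\ge0$ satisfy $\sum_ix_{vi}\le\beta_0c_v$ for all $v$, where $\beta_0\ge1$. Suppose that each request $(i,s)$ in some collection has a set $A_{is}\subseteq V$ with $\sum_{v\in A_{is}}x_{vi}\ge1$. Then one can find, in expected polynomial time, a placement with at most $12\ln(2n)\beta_0c_v$ items at each node $v$ and a copy of $i$ in every $A_{is}$.*

*Proof.* For one item $i$, place a copy at each node $v$ independently with probability $\min\{1,x_{vi}\ln(2n)\}$. A given set $A_{is}$ is missed with probability at most $1/(2n)$. Item $i$ has at most $n$ requests, so all its sets are hit with probability at least $1/2$. Repeat until they are. In the accepted trial, $v$ receives $i$ with probability at most $2x_{vi}\ln(2n)$.

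Do this independently for all items. The load of $v$ is then a sum of independent indicators, with mean at most $2\ln(2n)\beta_0c_v$. For such a sum $X$, the Chernoff bound gives $\mathbf P[X\ge z]\le2^{-z}$ whenever $z\ge6\,\mathbb E X$ [12, Theorem 4.4]. A node with $c_v\ge1$ therefore exceeds the stated load with probability at most $1/(2n)$. A node with $c_v=0$ receives nothing. The whole procedure succeeds with probability at least $1/2$ and can be repeated. ∎

### C.4 Proof of Theorem 3

Let $d_{\min}$ be the smallest positive distance. Round each positive $t_{is}$ up to the nearest number of the form $d_{\min}(1+\varepsilon)^j$ with integer $j\ge0$, and leave zero radii unchanged. The rounded radii satisfy $\rho_{is}\le(1+\varepsilon)t_{is}$ and take $O(\varepsilon^{-1}\log(2\Delta))$ distinct values.

If $B(s,\rho_{is})$ contains a designated server for $i$, that server handles the request. Otherwise $y_i(B(s,\rho_{is}))\ge\varepsilon$. Apply Lemma 4 to the remaining requests of each radius, and add up the resulting fractional placements. The sum meets the hypotheses of Lemma 5 with
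$$A_{is}=B\big(s,(2k-1)\rho_{is}\big),\qquad\beta_0=O\big(\varepsilon^{-2}\,n^{1/(k+1)}\log n\,\log(2\Delta)\big).$$
After rounding, each request costs at most $(2k-1)(1+\varepsilon)t_{is}$. By Lemma 3, this is at most $(2k-1)(1+\varepsilon)/(1-\varepsilon)$ times its coded cost. ∎

### C.5 Proof of Corollary 1

Let $\beta\ge1$ be the bound of Theorem 3. Solve the following linear program in nonnegative variables:
$$\begin{aligned}
\text{Minimize: }&\sum_{(i,s)\in\mathcal R}\lambda_{(i,s)}\sum_vd(v,s)\,z_{isv}\\
\text{subject to: }&\sum_vz_{isv}=1,\qquad z_{isv}\le x_{vi}\ \text{ for }v\notin\mathcal S_i,\qquad\sum_ix_{vi}\le\beta c_v.
\end{aligned}$$
By Theorem 3, its value is at most $C^{\mathrm U}(\beta)\le(1+\varepsilon)(2k-1)C^*$.

Put $\bar d_{is}=\sum_vd(v,s)z_{isv}$ and $A_{is}=B(s,(1+\varepsilon)\bar d_{is})$. By Markov's inequality, $A_{is}$ carries $z$-mass at least $\varepsilon/(1+\varepsilon)$. So either $A_{is}$ contains a designated server for $i$, or
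$$\sum_{v\in A_{is}}x_{vi}\ge\frac{\varepsilon}{1+\varepsilon}.$$
Multiply $x$ by $(1+\varepsilon)/\varepsilon$ and apply Lemma 5 to the requests of the second kind. The resulting strategy has cost at most $(1+\varepsilon)^2(2k-1)C^*$ and capacities $O(\varepsilon^{-1}\beta\log n)\,c_v$. Rescaling $\varepsilon$ completes the proof. ∎
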